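# A 4/3 Law for Noiseless Sparse Channel Estimation with Non-Adaptive On/Off Beams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shabara, Ekici and Koksal turn binary linear source codes into on/off beam patterns, and bound the number of measurements of a sparse channel vector by its entropy. When both ends of the link beamform, every parity check must have rank one. We determine the cost of this constraint for noiseless, non-adaptive estimation of an $n_r\times n_t$ channel with at most $L$ paths, where $n_r\ge n_t$. Let $L,n_t\to\infty$ with $L\le(n_rn_t)^{1-\alpha}$ for a fixed $\alpha>0$. The optimal number of rank-one binary checks, for random designs that recover each channel with high probability, is

$$(1+o(1))\,L\max\Big\{\log_2\frac{n_rn_t}{L},\ \frac43\log_2\frac{n_r}{L}\Big\}.$$

Such designs therefore attain the entropy bound exactly when $n_r\le Ln_t^{3+o(1)}$. For $n_t\in\{2,3,4\}$, the factor $4/3$ becomes $5/4$. We prove the corresponding law for tensors of any fixed order, and for arbitrary complex gains when $L$ is subpolynomial in the channel size. For zero-error designs, the same lower bounds hold and are asymptotically tight within a factor of two.

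**Index Terms:** Millimeter-Wave, Channel Estimation, Source Coding, Rank-One Measurements, Lower Bounds.

## I. Introduction

A millimeter-wave channel has many angular bins and few propagation paths, so it can be learned from few measurements. Shabara, Ekici and Koksal [1] design these measurements with source codes. Each row of a binary generator matrix specifies which directions a beam includes. For a channel vector with $N$ bins and at most $L$ paths, they show that a lossless code needs at least $\log_2\sum_{i\le L}\binom Ni$ rows. Perfect codes meet this *entropy bound*.

For a channel matrix, [1] pairs every transmit (TX) beam with every receive (RX) beam. The measurement count is then a product of two code lengths, while the entropy is roughly their sum. One can do better by choosing the beam pairs individually. However, a beam pair always observes a *rectangle* of the angular matrix, so most source codes for that matrix cannot be implemented.

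This paper asks: ***can beam pairs reach the entropy bound, and if not, what replaces it?*** Our contributions, all for $L\to\infty$, are as follows.

- We prove a lower bound that exceeds the entropy bound by a factor of up to $4/3$ when the two arrays are unbalanced.
- We give a random design that attains this bound, including its leading constant. On a large array, it includes each direction with probability $3/4$.
- We extend both results to beams with any fixed number $D$ of separable factors. For factors of equal size and subpolynomial $L$, separability is free for $D\le4$. For $D\ge5$ it costs the factor $\frac{81}{64D}(4/3)^D$.

The results hold over $\mathbb F_2$ for $L\le N^{1-\alpha}$, and over $\mathbb C$ for $L=N^{o(1)}$. They concern worst-case, on-grid channels, without noise or feedback, and decoding is by exhaustive search. The constant is exact for random designs with vanishing error. For zero-error designs we determine it only within a factor of two.

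*Notations:* Logarithms have base 2, and $[n]=\{1,\dots,n\}$. The weight $|X|$ of an array is its number of nonzero entries.

## II. Related Work

**Coding:** Beam discovery by linear block codes was introduced in [2] and recast as source coding in [1]. Theorem 1 of [1] implies that a binary matrix which is injective on $L$-sparse vectors over $\mathbb F_2$ is also injective on $L$-sparse vectors over $\mathbb C$. Randomized multi-directional beams appear in [3].

**Rank-one checks and additive queries:** The closest results are due to Bshouty and Mazzawi. In [4] they obtain $0/1$ parity-check matrices whose rows are tensor products of a constant number of equal-length vectors, with an order-optimal number of rows. In [5], following Choi and Kim [6], they reconstruct weighted hypergraphs of constant rank from $O(L\log N/\log L)$ non-adaptive additive queries. Thus the order of growth, including the saving of $\log L$ in characteristic zero, is known. These works leave the constant undetermined, and do not decide whether the rank-one constraint costs anything. For a single array and $0/1$ gains, the sharp constant is known from quantitative group testing [7], [8].

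**Techniques:** Our lower bound uses an averaging argument in the style of Plotkin [9]. Lemma 5, and the first two cases in the proof of Proposition 4, refine arguments of [5]. Lemma 6 combines the Cauchy–Schwarz argument of [10] with the Fourier approach to Littlewood–Offord bounds [11]. Specifying a kernel vector by a spanning set of rows is standard in random matrix theory; see [12]. The new ingredients are the game in Definition 2 and the counting bound in Lemma 7. Together they show that one family of channels accounts for the entire loss.

## III. Motivating Example

Take $n_r=256$, $n_t=2$ and $L=2$, over $\mathbb F_2$. There are $1+512+\binom{512}2=131329$ channels, so the entropy bound is **18** checks. A double-error-correcting Goppa code of length 512 attains it [13].

Now suppose that $m$ beam pairs distinguish all these channels. Let $m_1$ and $m_2$ count the TX beams that include the first and the second direction. Let $m_{12}$ count those that include exactly one direction.

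If all paths depart in the first direction, only $m_1$ measurements see them. Hence $m_1\ge\lceil\log(1+256+\binom{256}2)\rceil=16$, and likewise $m_2\ge16$. If two paths depart in different directions and arrive in the same bin, they cancel in all but $m_{12}$ measurements. Hence $m_{12}\ge\lceil\log257\rceil=9$. Each beam contributes at most 2 to $m_1+m_2+m_{12}$, so **at least 21** beam pairs are necessary.

The same conflict explains the number $4/3$. Suppose a TX beam includes each direction independently with probability $q$. In the first scenario, a fraction $q$ of the measurements must locate $L$ arrivals. In the second, a fraction $2q(1-q)$ must locate $L/2$ arrivals. The efficiency is at most $\min\{q,4q(1-q)\}$, whose maximum is $3/4$.

## IV. System Model

The angular channel is an array $X\in\mathbb F^{n_1\times\dots\times n_D}$ with $|X|\le L$. It has $D$ *modes* and $N=\prod_jn_j$ *cells*. An *on/off beam* is a tuple $b=(b^1,\dots,b^D)$ with $b^j\in\{0,1\}^{n_j}$. It measures

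$$X(b)=\sum_xX_x\prod_{j=1}^Db^j_{x_j}.$$

For $D=2$ this is $(b^1)^TXb^2$, the noiseless measurement of [1]. Two planar arrays with separable beams give $D=4$.

If $C$ is an array on a subset of the modes, $C(b)$ uses only the corresponding factors of $b$. An array on no modes is a scalar. We say that $b$ *detects* $C$ if $C(b)\ne0$.

Throughout, $D$ is fixed and $L\to\infty$. We treat two models together.

- **Binary model:** $\mathbb F=\mathbb F_2$ and $L\le N^{1-\alpha}$ for a fixed $\alpha>0$. Put $c=1$.
- **Complex model:** $\mathbb F=\mathbb C$ and $\log L=o(\log N)$. Put $c=\frac12\log L$, and take $\alpha=1/2$.

### A. Problem Formulation

**Definition 1.** A *design* is a list of $m$ beams, chosen independently of $X$ and known to the decoder.

- $m_0$ is the least $m$ for which a fixed design recovers every $X$ with $|X|\le L$.
- $m_R$ is the least $m$ for which a random design recovers each such $X$ with probability at least $1-1/N$.

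Clearly $m_R\le m_0$. The entropy bound is asymptotic to $M_0=L\log(N/L)$.

## V. The Optimal Number of Measurements

### A. Beam Efficiency

**Definition 2.** The *efficiency* of a mode with $n$ directions is

$$\beta(n)=\max_\mu\ \min_{0\ne e\in\mathbb F^n}\ |e|\cdot\mathbb P_{b\sim\mu}(b^Te\ne0),$$

where $\mu$ ranges over distributions on $\{0,1\}^n$.

**Lemma 1.** *Over either field, the following hold.*

1. *The function $\beta$ is non-increasing, $\beta(1)=1$, and $\beta(2)=\beta(3)=\beta(4)=4/5$.*
2. *For $n\ge2$, we have $\frac34\le\beta(n)\le\frac34+\frac1{3(n-1)}$. Independent Bernoulli$(3/4)$ entries detect each $e\ne0$ with probability at least $\max\{\frac14,\frac3{4|e|}\}$.*
3. *Some finitely supported distribution $\nu_n$ on nonzero vectors satisfies $\mathbb E_{e\sim\nu_n}\big[|e|\,\mathbf 1\{b^Te\ne0\}\big]\le\beta(n)$ for every $b\in\{0,1\}^n$.*

The proof is in Appendix A.

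### B. Main Result

For nonempty $J\subseteq[D]$, put $N_J=\prod_{j\in J}n_j$ and $B_J=\prod_{j\notin J}\beta(n_j)$. Define

$$M=L\max_{\emptyset\ne J\subseteq[D]}\frac{\log(N_J/L)}{B_J}.\tag{1}$$

The choice $J=[D]$ gives $M_0$. Hence $\alpha L\log N\le M\le(4/3)^DL\log N$.

**Theorem 2.** *In both the binary and the complex model,*

$$m_R=(1+o(1))\frac Mc,\qquad(1-o(1))\frac Mc\le m_0\le(2+o(1))\frac Mc.$$

We prove the lower bounds next, and the upper bounds in Section VI.

### C. The Lower Bound

**Proposition 3.** *In either model, a random design that recovers each channel with error probability at most $\eta=o(1)$ has $m\ge(1-o(1))M/c$.*

*Proof.* Let $J$ attain the maximum in (1), so that $\log(N_J/L)\to\infty$. Fix $k\ge2$ and put $k_j=\min\{n_j,k\}$. For $j\notin J$, draw $e_j\sim\nu_{k_j}$ independently and pad it with zeros to length $n_j$. Let $V=\bigotimes_{j\notin J}e_j$, so that $|V|\le k^D$.

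Both the weight of $V$ and the indicator of its detection factor over the modes. By Lemma 1, every beam satisfies

$$\mathbb E_V\big[|V|\,\mathbf 1\{V(b)\ne0\}\big]\le\prod_{j\notin J}\beta(k_j)\le(1+O(1/k))B_J.\tag{2}$$

Now fix $V$, and let $m_V$ be the expected number of beams in the design that detect it. Let $U$ be a uniformly random $0/1$ array on the modes $J$ with $s=\lfloor L/|V|\rfloor$ ones. The channel $U\otimes V$ has weight at most $L$, and a beam $b$ measures $U(b)V(b)$.

Given the design, this measurement is zero unless $b$ detects $V$. Otherwise its entropy is at most $(1+o(1))c$. This is immediate over $\mathbb F_2$. Over $\mathbb C$, the variable $U(b)$ is hypergeometric with variance at most $L/4$, and an integer variable of variance $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+1/12))$ [14].

Fano's inequality therefore gives

$$(1+o(1))\,c\,m_V\ge(1-\eta)\log\binom{N_J}s-1\ge(1-o(1))\frac L{|V|}\log\frac{N_J}L.$$

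Multiply by $|V|$, average over $V$, and apply (2). This yields $(1+O(1/k))\,cm\ge(1-o(1))M$. Since $k$ is arbitrary, the result follows. ∎

## VI. Beamforming Design

### A. Random Beams

By passing to subsequences, we may assume that each $n_j$ is either constant (a *bounded* mode) or tends to infinity (a *growing* mode). Draw all beams, and all factors of each beam, independently:

- On a bounded mode, use an optimal distribution from Definition 2.
- On a growing mode, use independent Bernoulli$(3/4)$ entries.

In this section and Appendices B–D, we replace $\beta(n_j)$ by $3/4$ on growing modes. This changes $M$ by a factor $1+o(1)$.

**Proposition 4.** *Fix $\varepsilon\in(0,1)$ and draw $m=\lceil(1+\varepsilon)M/c\rceil$ beams. Let $S$ be a set of at most $L$ cells. With probability $1-2^{-\Omega(m)}$, uniformly in $S$, every nonzero array $Z$ with $|\operatorname{supp}Z\setminus S|\le L$ is detected by some beam.*

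*Proof of Theorem 2.* Proposition 3 gives the lower bounds. For a channel $X$, apply Proposition 4 with $S=\operatorname{supp}X$. It covers $Z=X-X'$ for every other channel $X'$. So $X$ is the only channel consistent with the measurements, except with probability $2^{-\Omega(m)}$. This is below $1/N$ because $m/\log N\to\infty$.

For $m_0$, apply Proposition 4 with $S=\emptyset$, with $2L$ in place of $L$, and with $\alpha/2$ in place of $\alpha$. This at most doubles $M/c$. Some design then detects the difference of any two distinct channels. ∎

### B. Three Lemmas

Put $t=L/\log^2L$. In both models,

$$L=o(m),\qquad t\log(Nm)=o(m).\tag{3}$$

Let $p=\prod_jp_j$, where $p_j=1/4$ on growing modes and $p_j=3/(4n_j)$ on bounded modes. By Lemma 1, the factor $b^j$ detects any nonzero vector with probability at least $p_j$. Let $\delta\in(0,1/4)$ be a small constant, to be chosen at the end.

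**Lemma 5.** *For a nonempty $J\subseteq[D]$ and a nonzero array $C$ on the modes outside $J$, put $\pi(C)=\max\{p,B_J/|C|\}$.*

1. *One random beam detects $C$ with probability at least $\pi(C)$. It detects any nonzero array on all $D$ modes with probability at least $p$.*
2. *With probability $1-2^{-\Omega(m)}$, the following event $\mathcal A$ holds: for all such $J$ and $C$ with $|C|\le t$, at least $(\pi(C)-\delta)m$ beams detect $C$.*

**Lemma 6.** *Let $1\le d\le D$, and let $x^1,\dots,x^d$ be independent vectors with independent Bernoulli$(3/4)$ entries. Suppose*

$$P=\sum_ku_k\prod_{j=1}^dx^j_k+R,$$

*where at least $r$ coefficients $u_k\in\mathbb F$ are nonzero, and $R$ is a sum of functions each depending on at most $d-1$ of the vectors. Then $\mathbb P(P=0)\le\rho(r)$, where $\rho(r)=\frac12+e^{-\Omega(r)}$ over $\mathbb F_2$ and $\rho(r)=O(r^{-1/2})$ over $\mathbb C$. The constants depend only on $D$.*

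The proofs are in Appendices B and C.

The next definition identifies supports to which Lemma 6 applies. A *$J$-tuple* is an element of $\prod_{j\in J}[n_j]$, and a *direction* is a $\{j\}$-tuple. Given a set $T$ of cells, let $w(a)$ be the number of cells of $T$ that extend the tuple $a$.

**Definition 3.** A *witness* for $T$ of size $r$ and strength $g$ consists of a nonempty set $J$ of growing modes and distinct $J$-tuples $a_1,\dots,a_r$ such that:

1. $1\le w(a_k)\le t$ and $\max\{p,B_J/w(a_k)\}\ge g$ for every $k$.
2. For every nonconstant $\sigma:J\to[r]$, the *mixture* $(a_{\sigma(j),j})_{j\in J}$ has $w=0$.

Two tuples of a witness share no direction. This is clear for $|J|=1$. For $|J|\ge2$, a shared direction would make one of the tuples a mixture.

Put $h=\lceil L^{\delta/(2D)}\rceil$ in the binary model, and $h=\lceil L^{1-3\delta}\rceil$ in the complex model.

**Lemma 7.** *There is a constant $K=K(D,\alpha)$ with the following property. Fix $g>0$. For large $L$ and any $S$ with $|S|\le L$, at most $2^{(g+K\delta)M}$ sets $T$ with $|T\setminus S|\le L$ have no witness of size $h$ and strength $g$.*

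The proof is in Appendix D. A witness of strength $g$ will make about $gm$ measurements each worth $c$ bits in the union bound. Lemma 7 says that supports with no stronger witness take only about $gM$ bits to describe.

### C. Proof of Proposition 4

Suppose some $Z$ as in the proposition is undetected. Choose one whose support $T$ is inclusion-minimal. Then $|T|\le2L$, and the undetected arrays supported within $T$ form a one-dimensional space. Hence some set $I$ of $|T|-1$ beams already determines $Z$ up to a scalar.

For fixed $T$ and $I\subseteq[m]$, let $F(T,I)$ be the following event: the arrays supported within $T$ that vanish on the beams in $I$ are the multiples of one array $Z$, its support is exactly $T$, and it vanishes on all other beams. We take a union bound over these events. By (3), there are only $2^{o(m)}$ choices of $I$.

**Bound from a witness.** If $T$ has a witness of size $r\to\infty$ and strength $g$, we claim that

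$$\mathbb P(F(T,I)\cap\mathcal A)\le\rho(\delta r)^{(g-2\delta)m-2L}.\tag{4}$$

Condition on the beams in $I$, which fixes $Z$. Condition also on the factors outside $J$ of all other beams. Let $C_k$ be the array obtained from $Z$ by fixing its $J$-coordinates to $a_k$. Its weight is $w(a_k)$.

Call a beam *useful* if it detects at least $\delta r$ of the arrays $C_k$. Usefulness is determined by the conditioning. On $\mathcal A$, each $C_k$ is detected at least $(g-\delta)m$ times. Beams that are not useful account for at most $\delta rm$ detections, so at least $(g-2\delta)m$ beams are useful.

For a useful beam outside $I$, condition further on its entries at all directions outside the witness. By Definition 3,

$$Z(b)=\sum_{k=1}^rC_k(b)\prod_{j\in J}b^j_{a_{k,j}}+R,$$

where each term of $R$ misses the remaining variables of at least one mode of $J$. Lemma 6 bounds the probability that $Z(b)=0$ by $\rho(\delta r)$. The beams are conditionally independent, which proves (4).

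Now put $g_0=p/(12D)$ and split the supports into three cases.

**Case 1: $|T|<t$.** There are $2^{o(m)}$ such sets by (3). Lemma 5 gives $\mathbb P(F(T,I))\le(1-p)^{m-2L}$. The total contribution is $2^{-\Omega(m)}$.

**Case 2: $|T|\ge t$, and $T$ has no witness of size $h$ and strength $g_0$.** In some mode, $T$ uses at least $t^{1/D}$ directions. That mode is growing, and at most $2\log^2L$ of these directions have $w>t$. The others form a witness with $|J|=1$, strength $p$, and size at least $L^{1/(2D)}$.

For large $L$ we have $\rho(\delta L^{1/(2D)})\le2^{-c/(3D)}$. If $\delta\le p/8$, then (4) is at most $2^{-pcm/(6D)}\le2^{-2g_0M}$. Lemma 7 allows at most $2^{(g_0+K\delta)M}$ sets. If $K\delta\le g_0/2$, their total contribution on $\mathcal A$ is $2^{-\Omega(m)}$.

**Case 3: $T$ has a witness of size $h$ and strength $g_0$.** Let $g$ be the largest member of $\{g_0,g_0+\delta,g_0+2\delta,\dots\}$ for which $T$ has a witness of size $h$. Then $g\le1$, so $g$ takes boundedly many values. By Lemma 7, at most $2^{(g+(K+1)\delta)M}$ sets have a given value of $g$.

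In both models, $\rho(\delta h)\le2^{-(1-4\delta)c}$ for large $L$. By (4), the logarithm of the total contribution of these sets on $\mathcal A$ is at most

$$\big[g+(K+1)\delta-(1+\varepsilon)(1-4\delta)(g-3\delta)+o(1)\big]M.$$

The bracket equals $-\varepsilon g+O(\delta)+o(1)$. For sufficiently small $\delta$, it is below $-\varepsilon g_0/2$.

Adding the three cases and the probability that $\mathcal A$ fails completes the proof. ∎

## VII. Evaluation of the Bound

For $D=1$, the checks are unrestricted $0/1$ vectors and $M=M_0$. By Theorem 2, $M/M_0$ is therefore the exact asymptotic price of separability for random designs.

**Corollary 2.1.** *In either model, let $D=2$ and $n_r\ge n_t$. Then*

$$M=L\max\Big\{\log\frac{n_rn_t}L,\ \frac1{\beta(n_t)}\log\frac{n_r}L\Big\}.$$

*If $n_t\to\infty$, then $M/M_0\to1$ if and only if $n_r\le Ln_t^{3+o(1)}$.*

*Proof.* The remaining term in the maximum in (1) is at most $\frac43\max\{0,\log(n_t/L)\}\le\log(N/L)$. For the second claim, use $\beta(n_t)\to3/4$ and compare $\frac43\log(n_r/L)$ with $\log(n_r/L)+\log n_t$. ∎

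**Table I. Limit of $M/M_0$ when $L\to\infty$ and $L=N^{o(1)}$**

| Channel shape | Price of separability |
|---|---|
| $n_t=1$ | $1$ |
| $n_t\in\{2,3,4\}$ | $5/4$ |
| $n_t\to\infty$, $n_t=n_r^{o(1)}$ | $4/3$ |
| $n_t=n_r^\theta$, $0<\theta\le1$ | $\max\{1,\frac4{3(1+\theta)}\}$ |
| $D\le4$ modes of equal size | $1$ |
| $D\ge5$ modes of equal size | $\frac{81}{64D}(4/3)^D$ |

For the last two rows, (1) gives $\max_{1\le j\le D}\frac jD(4/3)^{D-j}$. Over the integers, $j(3/4)^j$ increases up to its maximum $81/64$, attained at $j=3$ and $j=4$.

Since $m_0$ is asymptotically within a factor of two of $m_R$, the optimal zero-error constant for equal modes is $\Theta((4/3)^D/D)$ in this range. Thus the constant hidden in the tensor-product construction of [4] must grow exponentially with $D$, and the optimal base is $4/3$.

Over $\mathbb C$, the penalty can be removed by changing the beam weights.

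**Corollary 2.2.** *In the complex model with angular weights $\pm1$ in place of $0/1$, we have $m_R=(2+o(1))L\log N/\log L$ for every channel shape.*

*Proof.* Uniform signs always detect a vector of weight one. They detect any other nonzero vector with probability at least $1/2$. Section VI therefore applies with $B_J=1$ and $p=2^{-D}$; Appendix C covers uniform signs as well. For the lower bound, use the proof of Proposition 3 with $J=[D]$. Each measurement is then an affine function of a hypergeometric variable. ∎

## VIII. Conclusion

For noiseless, non-adaptive estimation with on/off beams, expression (1) replaces the entropy bound in the regimes studied here. Wide beams are needed to see paths that share one direction, but they often cancel paths that arrive in pairs. Balancing these two effects accounts for the full asymptotic cost of separability for random designs. It remains open to close the factor of two for zero-error designs, to treat polynomial $L$ over $\mathbb C$, and to decode efficiently at the optimal rate.

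## Appendix A: Proof of Lemma 1

A Bernoulli$(3/4)$ vector detects a vector of weight one with probability $3/4$. It detects one of weight two with probability at least $3/8$, the chance of including exactly one of the two positions. It detects any nonzero vector with probability at least $1/4$, as we see by conditioning on all entries except one in the support. This proves the detection bound and $\beta(n)\ge3/4$.

For the upper bound, let $e$ be a random unit vector with probability $2/3$. Otherwise let it be the difference of two random distinct unit vectors. A vector $b$ of weight $qn$ has expected payoff $\mathbb E[|e|\mathbf 1\{b^Te\ne0\}]$ equal to

$$\frac23q+\frac43q(1-q)\frac n{n-1}\le2q-\frac43q^2+\frac1{3(n-1)}\le\frac34+\frac1{3(n-1)}.$$

Deleting a coordinate shows that $\beta$ is non-increasing, and $\beta(1)=1$ is clear. For $n=2$, give the vectors $(1,0)$, $(0,1)$, $(1,-1)$ the probabilities $2/5$, $2/5$, $1/5$. Every nonzero $b$ then has expected payoff $4/5$, so $\beta(2)\le4/5$.

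For $n=4$, choose $b$ uniformly among the five vectors of weight at least three. With $s=\sum_ie_i$, the five inner products are $s,s-e_1,\dots,s-e_4$. If $|e|=1$, four of them are nonzero. If $|e|\ge2$, at least two are nonzero, unless all $e_i$ equal $s\ne0$. In that case $|e|=4$ and one is nonzero. Hence $\beta(4)\ge4/5$.

Finally, the vectors $e$ induce only finitely many payoff functions on $\{0,1\}^n$. Part 3 is the minimax theorem for this finite game. ∎

## Appendix B: Proof of Lemma 5

We show by induction on the number of modes that a nonzero array $C$ is detected with probability at least $\prod_j\beta(n_j)/|C|$, where the product is over the modes of $C$. For a scalar this is trivial.

Choose a mode $j$ of $C$, and suppose that $s$ slices along it are nonzero. One of them has weight at most $|C|/s$. By induction, the other factors of the beam detect that slice with probability at least $s\prod_{i\ne j}\beta(n_i)/|C|$. In that event, the vector of measured slice values is nonzero and has weight at most $s$. The independent factor $b^j$ detects this vector with probability at least $\beta(n_j)/s$. Multiplying gives the claim. The same induction with $p_j$ gives the bound $p$, which proves part 1.

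For part 2, suppose that $C$, with support $W$, violates $\mathcal A$. Each beam defines a linear functional on $\mathbb F^W$. Among the beams that vanish on $C$, choose a set $I$ of fewer than $|W|$ beams whose functionals span those of the rest. Use a fixed rule, depending only on $W$ and the beams in $I$, to select a nonzero $C'\in\mathbb F^W$ that vanishes on them. Every beam that detects $C'$ also detects $C$.

Now fix $(J,W,I)$ and condition on the beams in $I$. The other beams detect $C'$ independently, each with probability at least $\pi=\max\{p,B_J/|W|\}$. Since $|I|=o(m)$, Hoeffding's inequality bounds the probability of fewer than $(\pi-\delta)m$ detections by $2^{-\Omega(m)}$. By (3), there are $2^{O(t\log(Nm))}=2^{o(m)}$ triples $(J,W,I)$. A union bound finishes the proof. ∎

## Appendix C: Proof of Lemma 6

Let $\chi$ be an additive character of $\mathbb F$, and let $y^j$ be an independent copy of $x^j$. Apply Cauchy–Schwarz once for each of the $d$ vectors. The resulting alternating sum eliminates $R$, and gives

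$$|\mathbb E\chi(P)|^{2^d}\le\prod_k\mathbb E\chi(u_k\xi_k),\qquad\xi_k=\prod_{j=1}^d(x^j_k-y^j_k).$$

The variables $\xi_k\in\{0,\pm1\}$ are independent and symmetric. Each is nonzero with probability $q=(3/8)^d$.

Over $\mathbb F_2$, take $\chi(z)=(-1)^z$. Then $\mathbb P(P=0)\le\frac12+\frac12(1-2q)^{r/2^d}$.

Over $\mathbb C$, assume that $r$ is an integer and $u_1,\dots,u_r\ne0$. Multiply $P$ by a scalar so that $v_k=\operatorname{Re}u_k\ne0$ for $k\le r$. Put $\varphi(\theta)=\mathbb Ee^{i\theta\operatorname{Re}P}$ and $q'=q/2^d$. Each factor above equals $1-q(1-\cos(\theta\operatorname{Re}u_k))\in[0,1]$. By the inequality of arithmetic and geometric means,

$$|\varphi(\theta)|\le\exp\Big(-q'\sum_{k\le r}(1-\cos\theta v_k)\Big)\le\frac1r\sum_{k\le r}e^{-q'r(1-\cos\theta v_k)}.$$

The average of $\varphi$ over $[-\Theta,\Theta]$ tends to $\mathbb P(\operatorname{Re}P=0)$ as $\Theta\to\infty$. Therefore

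$$\mathbb P(P=0)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-q'r(1-\cos\theta)}\,d\theta=O(r^{-1/2}).$$

For uniform signs over $\mathbb C$, the same proof applies with $\xi_k\in\{0,\pm2^d\}$ and $q=2^{-d}$. ∎

## Appendix D: Proof of Lemma 7

We describe each set $T$ in the lemma by $gM+O(\delta M)+o(M)$ bits. The constant in $O(\delta M)$ depends only on $D$ and $\alpha$. We use two elementary facts:

- A list of at most $x$ tuples takes $O(x\log N)$ bits.
- A subset of size at most $2L$ of a known set of size $QL$, with $Q\ge1$, takes $O(L\log(2Q))$ bits.

Put $\Delta=L^{1-2\delta}$ in the binary model, and $\Delta=L^\delta$ in the complex model. Call a direction *heavy* if its mode is bounded or if it has $w\ge\Delta$. Otherwise call it *light*. There are $O(L/\Delta)$ heavy directions, and we list them using $o(M)$ bits.

The *light part* of a cell of $T$ is the tuple of its light directions. A *key* is a nonempty light part that is not properly contained in another light part. By maximality, every cell of $T$ that extends a key has exactly that key as its light part. Hence **distinct keys are extended by disjoint sets of cells of $T$**.

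**Step 1: It suffices to describe the keys.** Each cell of $T$ consists of a sub-tuple of a key, possibly empty, completed by heavy directions. Given the keys, there are $O(L(L/\Delta)^D)$ candidate cells. Selecting $T$ among them takes $O(L\log(L/\Delta))$ bits. This is $O(\delta M)$ in the binary model and $o(M)$ in the complex model.

Call a key *old* if a cell of $S$ extends it. The old keys take at most $2^DL=o(M)$ bits. Call any other key $a$, on modes $J$, *weak* if $B_J/w(a)<g$, and *strong* otherwise.

**Step 2: Weak keys.** Let $s_J$ be the number of weak keys on the modes $J$. The cells of $T$ extending weak keys lie outside $S$. By disjointness,

$$\sum_Js_JB_J\le g\sum_{a\text{ weak}}w(a)\le gL.$$

Since $L^s/s!\le e^L$, definition (1) gives

$$\binom{N_J}{s_J}\le e^L(N_J/L)^{s_J}\le e^L\,2^{s_JB_JM/L}.$$

So the numbers $s_J$ and all the weak keys take $gM+O(L)$ bits.

A strong key uses only growing modes and has $w\le1/g\le t$. It therefore meets condition 1 of Definition 3. It remains to describe the strong keys in $O(\delta M)+o(M)$ bits.

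**Step 3: Strong keys in the complex model.** Say that two keys *conflict* if some cell of $T$ contains a direction from each. A key meets at most $D\Delta$ cells. Each such cell has at most $D$ light directions, and each light direction lies in at most $\Delta$ keys. So a key conflicts with at most $D^2\Delta^2$ keys, including itself.

Suppose some $J$ carries at least $\delta L$ strong keys. A greedy choice gives $\delta L/(D^2\Delta^2)\ge h$ of them with no conflicts. They form a witness of strength $g$, which is a contradiction. Hence there are fewer than $2^D\delta L$ strong keys, and listing them takes $O(\delta M)$ bits.

**Step 4: Strong keys in the binary model.** Write $a|_{J'}$ for the restriction of a tuple to the modes $J'$. Call a strong key $a$ on modes $J$ *clustered* if some partition of $J$ into nonempty sets $J_1,\dots,J_r$, with $r\ge2$, satisfies

$$\prod_{i=1}^r\frac{w(a|_{J_i})}L>L^{-1-\delta}.\tag{5}$$

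Each factor is below $L^{-2\delta}$, because the directions of $a$ are light. So (5) forces $w(a|_{J_i})>L^\delta$ for every $i$.

List all tuples with $w>L^\delta$, together with their values of $w$. There are $O(L^{1-\delta})$ of them, so this takes $o(M)$ bits. For a fixed partition, the left side of (5) sums to at most $2^r$ over all $J$-tuples. Thus at most $2^DL^{1+\delta}$ tuples satisfy (5). The list therefore determines a set of $O(L^{1+\delta})$ tuples that contains every clustered key. Selecting the clustered keys from it takes $O(\delta L\log L+L)=O(\delta M)$ bits.

Finally, suppose some $J$ carries at least $\delta L$ strong keys that are not clustered. Group them by the values $\lfloor\log w(a|_{J'})\rfloor$ for all nonempty $J'\subseteq J$. Some group $G$ has $|G|\ge L/(\log L)^{O(1)}$. Fix $a^*\in G$. Distinct keys extend to distinct cells, so a uniformly random $a\in G$ satisfies, for every $J'$-tuple $y$,

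$$\mathbb P(a|_{J'}=y)\le\frac{2w(a^*|_{J'})}{|G|}.$$

Draw $h$ keys from $G$ independently. They are distinct with probability $1-o(1)$. A nonconstant map $\sigma:J\to[h]$ partitions $J$ into level sets $J_1,\dots,J_r$ with $r\ge2$, and the corresponding parts of the mixture are independent. At most $2L$ of the $J$-tuples have $w>0$. Since $a^*$ is not clustered, the mixture is one of them with probability at most

$$2L\prod_{i=1}^r\frac{2w(a^*|_{J_i})}{|G|}\le2L^{-\delta}\Big(\frac{2L}{|G|}\Big)^r\le L^{-\delta}(\log L)^{O(1)}.$$

There are at most $h^D=O(L^{\delta/2})$ maps $\sigma$. With positive probability, the sample is therefore a witness of size $h$ and strength $g$, which is a contradiction. Hence fewer than $2^D\delta L$ strong keys are not clustered, and listing them takes $O(\delta M)$ bits. ∎
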